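# Greedy Actor-Critic Converges Globally with a Fixed Number of Sampled Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy Actor-Critic (GreedyAC) improves its policy with the conditional cross-entropy method (CCEM). It draws $N$ actions from an entropy-regularized proposal and raises the likelihood of the $h$ that the critic ranks highest. The existing convergence theorem identifies an ODE for the actor with the critic and proposal frozen, and needs $N$ to grow geometrically. We analyze the coupled algorithm for any fixed $N>h\ge1$, using softmax policies over finite partitions of general state and action spaces. We first prove that the actor tracks the global maximum of an arbitrary slowly changing critic, up to partition and entropy errors. We then prove that the complete algorithm, learning from its own trajectory through replay and Sarsa, is almost surely near-optimal in its last iterate. In a finite communicating MDP, logarithmic annealing of the entropy scale $\tau_t$ gives convergence to the optimal value. When optimal actions are unique, the error has exact order $\exp(-(N-h+1)/\tau_t)$. Faster annealing can fail, so the order $1/\ln t$ is sharp.

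## 1 Introduction

An actor can be improved using only the order in which a critic places actions. GreedyAC (Neumann et al., 2023) does this by extending the cross-entropy method (Rubinstein, 1999) to condition on states. A proposal policy generates candidates, and both the actor and the proposal move towards the best ones. Only the proposal receives an entropy bonus. The method remains in use in empirical studies (Shah et al., 2026).

Its theory, however, covers only part of the algorithm. The main theorem of Neumann et al. (their Theorem B.1) shows that the actor tracks a projected gradient flow. It holds the critic and proposal fixed, replaces entropy regularization by parameter averaging, samples states from a fixed distribution, and requires $\inf_t N_{t+1}/N_t>1$. It does not show that the flow leads to a maximizing action or a good policy. The authors leave the analysis of the full algorithm open.

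In this work we give that analysis for softmax policies on finite partitions, a class that includes tabular policies and histograms over continuous actions. There are three results.

1. **Global tracking.** With fixed $N$ and the entropy-regularized proposal, the actor follows the global maximum of a changing critic. The critic may be multimodal and may have any parameterization.
2. **Optimality, with an exact rate.** The full algorithm is almost surely near-optimal. In finite MDPs, annealing makes it optimal in the limit, and we determine the order of its error when optimal actions are unique.
3. **A limit on annealing.** If the entropy scale decays faster than a constant over $\ln t$, or is zero, the actor can converge to the wrong action.

To our knowledge, these are the first global guarantees for GreedyAC. Appendix A discusses related analyses and the ideas we borrow from them.

## 2 Background and Problem Formulation

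We consider a continuing Markov decision process (MDP) with standard Borel spaces $\mathcal S$ and $\mathcal A$, rewards in $[0,1]$, and discount $\gamma\in[0,1)$. We assume that the optimal values $Q^*$ and $V^*(S)=\sup_AQ^*(S,A)$ are measurable and satisfy the Bellman equation. For a policy $\pi$ with state transition operator $\mathcal P_\pi$,

$$V^*-V^\pi=\sum_{k\ge0}\gamma^k\mathcal P_\pi^k\big(V^*-\mathbb E_{A\sim\pi}Q^*(\cdot,A)\big).\tag{1}$$

Partition $\mathcal S$ into finitely many measurable cells and $\mathcal A$ into $K\ge2$ measurable cells. Capital letters $S,A$ denote points, and $s,a,b$ denote cells. Each action cell carries a fixed distribution $\lambda_a$, such as the uniform one.

A policy stores $K$ logits per state cell. It draws an action cell $a$ from their softmax and then draws an action from $\lambda_a$. We write $\operatorname{osc}(Q)$ for the largest value of $\sup Q-\inf Q$ on a product cell $s\times a$. In the *tabular* case all cells are singletons, so $\operatorname{osc}(Q)=0$.

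## 3 Conditional CEM on a Partition

Let $x_t,y_t$ be the logits of the actor $\pi_t$ and the proposal $q_t$, with arbitrary initial values. Fix integers $1\le h<N$ and put

$$m=N-h+1.$$

At step $t$, CCEM receives a state $\tilde S_t$ and a critic $Q_t$. It draws $N$ independent candidates from the proposal at $\tilde S_t$. The $h$ candidates with the largest values of $Q_t(\tilde S_t,\cdot)$ are the *elites*, with ties broken uniformly at random. Let $\hat w_a$ be the fraction of elites in cell $a$. The logits of the cell containing $\tilde S_t$ are updated by

$$\begin{aligned}x_a&\leftarrow x_a+\alpha_t(\hat w_a-\pi_a),\\ y_a&\leftarrow y_a+\alpha_t\big(\hat w_a-q_a-\tau_tq_a(\ln q_a+H(q))\big),\end{aligned}\tag{2}$$

where $H(q)=-\sum_aq_a\ln q_a$. This is the sampling branch of Algorithm 2 of Neumann et al., with the entropy taken over cells. They sum over the elites where we average, so their entropy scale equals $h\tau_t$.

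**GreedyAC.** The complete algorithm uses a critic that is constant on product cells, with $0\le Q_0\le1/(1-\gamma)$. For $t=1,2,\dots$:

1. Take $A_t\sim\pi_t(\cdot|S_t)$ and store $(S_t,A_t,R_{t+1},S_{t+1})$.
2. Draw $(\tilde S_t,\tilde A_t,\tilde R,\tilde S')$ uniformly from the $t$ stored transitions, and draw $\tilde A'\sim\pi_t(\cdot|\tilde S')$.
3. Obtain $Q_t$ by adding $\beta_t[\tilde R+\gamma Q_{t-1}(\tilde S',\tilde A')-Q_{t-1}(\tilde S_t,\tilde A_t)]$ to the sampled cell of $Q_{t-1}$.
4. Apply (2) at $\tilde S_t$.

This is their Algorithm 3 with mini-batches of size one. It uses no projection and no added exploration.

## 4 Theoretical Guarantees

This section describes the results and their limitations. Formal statements and complete proofs are in Appendices B–E. Throughout, $\alpha_t\propto t^{-\mu}$ and $\beta_t\propto t^{-\nu}$ with $0<\mu<\nu<1$. As in the original analysis, the critic is slower than the actor.

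### 4.1 CCEM Tracks the Global Maximum

**Informal Result (Theorem 1).** Suppose the critic is bounded and changes slowly, every state cell is updated regularly, and $\tau_t$ is constant or decays slowly enough. Then almost surely, for all large $t$ and all $S$,

$$\sup_AQ_t(S,A)-\mathbb E_{A\sim\pi_t(\cdot|S)}Q_t(S,A)\le4\operatorname{osc}(Q_t)+O(e^{-c/\tau_t}).$$

**Proof Sketch.** A slowly changing critic can reorder nearly equal actions at every step, so there need not be an equilibrium to track. We instead subtract the sampling noise over a long window and obtain a differential equation in which nearby cells are ranked arbitrarily. In the coordinates $e^{-y_a}$, we show that a clearly better cell cannot stay behind a worse one. Conservation of the sum of the logits then gives two potentials. These push poor cells down, first in the proposal and then in the actor. ∎

### 4.2 GreedyAC Finds a Near-Optimal Policy

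**Informal Result (Theorem 2).** If every cell is reachable, then almost surely, for all large $t$,

$$\|V^*-V^{\pi_t}\|_\infty\le\frac{2\operatorname{osc}(Q^*)}{(1-\gamma)^2}+O(e^{-c/\tau_t}).$$

In the tabular case with unique optimal actions and $\tau_t\to0$ slowly, the error is $\Theta(e^{-m/\tau_t})$.

The proposal gives each suboptimal action probability about $e^{-1/\tau}$. Such an action becomes an elite only when at least $m$ candidates are suboptimal, which explains the exponent. Unlike the exponent of a Boltzmann policy, it involves neither the action gaps nor the scale of the rewards. This is consistent with the low sensitivity to the entropy scale that Neumann et al. observed.

### 4.3 How Quickly Entropy Can Be Removed

For $\tau_t=1/(1+\kappa\ln t)$ with small $\kappa>0$, the rate above is $\Theta(t^{-m\kappa})$. The restriction on $\kappa$ cannot be dropped.

**Informal Result (Theorem 3).** If $\kappa>(1-\nu)/m$, or if no entropy is used, GreedyAC fails with positive probability on a problem with one state and two action cells.

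These results have limitations. They hold after a random time, and the constants $c$ and $\kappa$ that our proof permits are very small. The annealing threshold is determined in order but not in constant. We also assume that the buffer keeps all transitions.

Finally, the original ODE theorem allows general smooth policies, and we make no global claim for those. For example, the entropy bonus has no effect at all on a Gaussian policy of fixed variance. In that general setting, Proposition 4 shows that geometric growth of $N_t$ can be replaced by any $N_t\to\infty$, provided action-values have no atoms and the score has a bounded second moment.

## 5 Conclusion

With softmax policies on a partition, two candidates per update suffice for GreedyAC to find a near-optimal policy. Entropy in the proposal keeps the actor exploring, at a cost that is exponentially small in $1/\tau$. It can be removed at a logarithmic rate, and in general no faster. Overlapping features and a critic as fast as the actor remain open.

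## A Related Convergence Analyses

Oren et al. (2025) prove convergence of generalized policy iteration for broad classes of greedification operators, in finite-horizon problems with finite action sets. Their scheme applies the operators and Bellman backups exactly. Laroche and Tachet des Combes (2022) study a cross-entropy step towards the exact greedy action, and prove convergence after modifying it to be monotone. Hamza and Chen (2026) obtain $\tilde O(\epsilon^{-2})$ sample complexity for a different actor, using data from a fixed behavior policy. Their rate is faster than ours. None of these results covers a learned proposal or an actor trained on sampled elites.

Convergence results for the cross-entropy method itself concern a fixed objective (Costa et al., 2007; Joseph and Bhatnagar, 2018). Selection probabilities for finite samples are classical order-statistic calculations; de Vries et al. (2026) give a recent treatment for policy optimization. Ollivier et al. (2017) prove consistency of rank-weighted gradients, and Proposition 4 is an elementary quantitative version of that fact.

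Several of our ingredients have precedents.

- Lattimore (2026) uses conservation of logits, lower bounds on logits, and their approximate ordering to analyze softmax policy gradient.
- Bhatnagar et al. (2023) show that a slow critic emulates value iteration.
- Szlak and Shamir (2021) analyze Q-learning with replay under a visitation assumption.
- Our partition error has the form found by Tsitsiklis and Van Roy (1996).
- Logarithmic schedules appear in simulated annealing (Hajek, 1988) and in exact softmax policy gradient for bandits (Mei et al., 2020).
- Interpolating iterates over windows is standard in stochastic approximation (Borkar, 2008).

## B Convergence Analysis of the Actor and Proposal

### B.1 Notation and Definitions

Unmarked norms are supremum norms, and $v(B)=\sum_{a\in B}v_a$. The updates (2) preserve the sum of the logits in each state cell, so we normalize these sums to zero.

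**Selection weights.** Fix a function by which actions are ranked. Write $a\succ b$ if every action in cell $a$ has a larger value than every action in cell $b$. Draw one candidate from $\lambda_a$ and $N-1$ from the proposal $q$, and define

$$F_a(q)=\frac Nh\,\mathbb P(\text{the first candidate is an elite}).$$

By exchangeability, $w_a:=\mathbb E\hat w_a=q_aF_a$. In particular, $\sum_aq_aF_a=1$. Also define

$$W(u)=\frac1h\,\mathbb E\big(\mathrm{Bin}(N,u)-N+h\big)_+,\qquad\text{so that }W(u)\sim\frac1h\binom Nmu^m\text{ as }u\to0.$$

**Orders of magnitude.** Put $\Lambda_t=e^{1/\tau_t}$. A quantity is *moderate* if it is $O(\Lambda_t^p)$, and *negligible* if it is $O(\Lambda_t^pt^{-p'})$. The implied constant may depend on the sample path. The exponents $p\ge0$ and $p'>0$ are deterministic and do not depend on the entropy schedule. The symbol $\delta$ denotes a negligible quantity that may change between occurrences. A moderate quantity times a negligible one is negligible.

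Assumption 1 below gives $\Lambda_t=O(t^\kappa)$, so a negligible quantity tends to zero when $\kappa p<p'$. The proofs use finitely many pairs $(p,p')$, and we choose $\kappa_0\in(0,1]$ to satisfy this inequality for all of them. Thus, whenever we compare them, a negligible quantity is eventually smaller than the reciprocal of a moderate one.

**Barrier argument.** Suppose a Lipschitz function starts at most a moderate distance below a level $\ell$. Suppose also that its derivative is at least the reciprocal of a moderate quantity at almost every time when it is below $\ell$. Then it reaches $\ell$ in moderate time and does not fall below $\ell$ again. We apply this to finite maxima and minima of Lipschitz functions. At almost every time, such an extremum has the same derivative as any function attaining it.

### B.2 Assumptions

**Assumption 1.** $\alpha_t=\alpha_1t^{-\mu}$ with $\alpha_1>0$ and $0<\mu<1$. The deterministic scales $\tau_t\in(0,1]$ satisfy $0\le1/\tau_{t+1}-1/\tau_t\le\kappa/t$.

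A constant entropy scale corresponds to $\kappa=0$.

**Assumption 2.** $\tilde S_t$ and $Q_t$ are determined before the candidates of step $t$ are drawn. For constants $M>0$ and $\nu\in(\mu,1)$, we have $0\le Q_t\le M$ and $\|Q_{t+1}-Q_t\|=O(t^{-\nu})$ almost surely.

**Assumption 3.** There are $\sigma\in(\mu,\min\{2\mu,\nu\})$, $p_0\ge0$ and an almost surely finite $C_0$ such that, for all large $t$, each state cell is updated at least $t^\sigma/(C_0\Lambda_t^{p_0})$ times in the window $I_t=\{k:t-t^\sigma\le k<t\}$.

Assumption 3 holds for i.i.d. states whose distribution charges every cell. For GreedyAC we will prove Assumptions 2 and 3.

### B.3 Main Theorem

**Theorem 1.** *Let Assumptions 1–3 hold. There are $c,C>0$ depending only on $K,N$, and $\kappa_0>0$ depending only on $K,N,\mu,\nu,\sigma,p_0$, with the following property. If $\kappa\le\kappa_0$, then almost surely, for all large $t$,*

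$$g_t:=\sup_S\Big[\sup_AQ_t(S,A)-\mathbb E_{A\sim\pi_t(\cdot|S)}Q_t(S,A)\Big]\le4\operatorname{osc}(Q_t)+CMe^{-c/\tau_t}.$$

**Proof.** We use Lemmas 1–3, proved in Section B.4. Fix a state cell $s$ and a large $t$, and put $\tau=\tau_t$.

*Step 0: removing the noise.* Consider the updates of $s$ in $I_t$. From both logit vectors subtract the noise $\sum_k\alpha_k(\hat w_k-w_k)$ accumulated since the window began. Interpolate linearly, spending time $\alpha_k$ on update $k$. This gives zero-sum paths $x(r),y(r)$ on an interval $[0,T]$. By Assumption 3 and $\sigma>\mu$, $1/T$ is negligible.

By Lemma 2(a), the subtracted noise is $O(t^{\sigma/2-\mu}\ln t)$. So the paths stay within $\delta$ of the iterates, and they end within $\delta$ of $x_t,y_t$. The mean updates are Lipschitz in the logits by Lemma 1(i), and $|\tau_k-\tau|=O(t^{\sigma-1})$ on $I_t$. Hence, for almost every $r$,

$$\dot y_a=q_a\big(F_a-1-\tau(\ln q_a+H(q))\big)+\delta,\qquad\dot x_a=w_a-\pi_a+\delta.\tag{3}$$

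Here $q,\pi$ are the softmax distributions of the paths and $w_a=q_aF_a(q)$. The weights $F$ use the ranking $Q_k(\tilde S_k,\cdot)$ of the current update. By Lemma 3, the quantities $e^{\|x\|}$, $e^{\|y\|}$, $1/q_a$, $1/\pi_a$ and $1/w_a$ are moderate throughout.

Let $f_a=\sup_{s\times a}Q_t$, and let the cell $\star$ maximize $f_a$. Put

$$\varepsilon=\operatorname{osc}(Q_t)+2\max_{k\in I_t}\|Q_k-Q_t\|,\qquad B_j=\{b:f_b<f_\star-j\varepsilon\}.$$

Since $\sigma<\nu$, we have $\varepsilon=\operatorname{osc}(Q_t)+\delta$. If $f_a>f_b+\varepsilon$, then $a\succ b$ for every ranking used in (3). In the rest of the proof, $a\succ b$ has this uniform meaning.

*Step 1: the proposal orders separated cells.* Put $z_a=e^{-y_a}$ and $Z=\sum_ae^{y_a}$. Since $z_aq_a=1/Z$, equation (3) gives

$$Z\dot z_a=1-F_a+\tau(\ln q_a+H(q))+\delta.\tag{4}$$

Suppose $a\succ b$, so that $F_a\ge F_b$ by Lemma 1(ii). Whenever $z_a>z_b$,

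$$\dot z_a-\dot z_b\le-\frac\tau Z\ln\frac{z_a}{z_b}+\delta\le-\tau q_a(z_a-z_b)+\delta.$$

Therefore $(z_a-z_b)_+\le\Gamma e^{-r/\Gamma}+\delta\le\Gamma^2/r+\delta$ for a moderate $\Gamma$. On $[T/4,T]$ it follows that

$$a\succ b\quad\Longrightarrow\quad z_a\le z_b+\delta,\quad q_a\ge q_b-\delta,\quad w_a\ge w_b-\delta.\tag{5}$$

*Step 2: the proposal leaves $B_2$.* Fix $b\in B_2$ and work on $[T/4,T]$. Define

$$C_1=N^2(4KN^2)^{N-1},\qquad c_1=\frac1{4(1+C_1)},\qquad\Psi=z_b+C_1\Big(\min_{a\in B_1}z_a-z_\star\Big).$$

By (5) and $b\in B_1$, we have $z_b/2\le\Psi\le(1+C_1)z_b$.

Let $b'$ attain the minimum, so that $q_{b'}=\max_{B_1}q\ge q_b$. Apply (4), Lemma 1(ii) and the bound $\ln(q_\star/q_{b'})\le\ln(1/q_b)$ to get

$$Z\dot\Psi\ge1-F_b+\frac{C_1}Nq_{b'}^{N-1}-(1+C_1)\tau\ln\frac1{q_b}-\delta.$$

Every cell outside $B_1$ beats $b$, so Lemma 1(iii) gives $F_b\le KN^2q_{b'}$. If $q_{b'}\le1/(4KN^2)$, then $F_b\le1/4$. Otherwise $C_1q_{b'}^{N-1}/N\ge N\ge F_b$. In both cases the first three terms sum to at least $3/4$. Thus

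$$\tau\ln(1/q_b)\le c_1\quad\Longrightarrow\quad Z\dot\Psi\ge\tfrac14\quad\Longrightarrow\quad\dot\Psi/\Psi\ge c_1q_b.\tag{6}$$

This does not yet control $q_b$, because the leading logits may also fall. Choose $C_2>1$, depending only on $K,N$, such that

$$u\big(N+1+\ln(1/u)\big)\le\frac{c_1}{2K}\qquad\text{for all }0<u\le e^{1-C_2}.$$

Define

$$\Phi=\sum_a(y_a+\ln\Psi+C_2)_+.$$

We have $y_a+\ln\Psi=\ln(q_a/q_b)+\ln(\Psi/z_b)$, and the last term lies in $[-1,\ln(1+C_1)]$. Consequently

$$\ln\frac1{Kq_b}\le\Phi\le K\Big(\ln\frac1{q_b}+\ln(1+C_1)+C_2\Big).\tag{7}$$

Suppose $\Phi<c_1/\tau-\ln K$. Then (6) applies, by (7). Let $J$ index the positive terms of $\Phi$, and note that $b\in J$. For $a\notin J$, the ratio $u=q_a/q_b$ is at most $e^{1-C_2}$. Using (3) and $\tau\le1$,

$$\dot y_a\le q_a\big(N+\tau\ln(1/q_a)\big)+\delta\le q_bu\big(N+1+\ln(1/u)\big)+\delta\le\frac{c_1q_b}{2K}+\delta.$$

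Since the logits sum to zero,

$$\dot\Phi=|J|\,\dot\Psi/\Psi-\sum_{a\notin J}\dot y_a\ge c_1q_b/4.$$

The barrier argument gives $\Phi\ge c_1/\tau-\ln K$ on $[T/2,T]$. By (7) and $F\le N$, there is a constant $C_3=C_3(K,N)$ such that on this interval

$$\max\{q(B_2),w(B_2)\}\le\eta:=C_3e^{-c_1/(K\tau)}.\tag{8}$$

*Step 3: the actor leaves $B_3$.* If $a\succ b$ and $x_a-x_b<-1$, then on $[T/4,T]$ equations (3) and (5) give

$$\dot x_a-\dot x_b\ge\pi_b-\pi_a-\delta\ge\pi_b/2.$$

By the barrier argument, $a\succ b$ implies $x_a\ge x_b-1$ on $[T/2,T]$.

Now fix $b\in B_3$. Let $G$ be the complement of $B_2$, and put $\Phi'=\sum_{a\in G}(x_a-x_b)$. Every cell of $G$ beats $b$, so each term is at least $-1$. Also $\star$ beats every cell of $B_2$, so $\max_Gx\ge\max x-1$. Hence

$$\ln\frac1{K\pi_b}-K\le\Phi'\le K\ln\frac1{\pi_b}.$$

If $\Phi'<\ln\frac1{2K\eta}-K$, then $\pi_b>2\eta$, and (8) gives

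$$\dot\Phi'=\pi(B_2)-w(B_2)+|G|(\pi_b-w_b)+\delta\ge\eta.$$

Since $1/\eta$ is moderate, the barrier argument applies once more. At time $T$ it yields $\pi_b\le e\,(2K\eta)^{1/K}$.

At any state in $s$, every action in a cell outside $B_3$ has $Q_t$-value at least $f_\star-3\varepsilon-\operatorname{osc}(Q_t)$. There are finitely many state cells, so

$$g_t\le4\operatorname{osc}(Q_t)+MKe\,(2K\eta)^{1/K}+\delta.$$

Take $c=c_1/K^2$. Eventually $\delta\le Me^{-c/\tau}$, which proves the theorem. ∎

### B.4 Supporting Lemmas

**Lemma 1.** *For any ranking function:*

1. *(i) $0\le F_a\le N$, $\;|F_a(q)-F_a(q')|\le N^2\|q-q'\|_1$, and $w_a\ge W(q_a)\ge q_a^N$.*
2. *(ii) If $a\succ b$, then $F_a-F_b\ge q_b^{N-1}/N$.*
3. *(iii) If $a\succ b$ for every $a\notin B$, then $F_b\le N^2q(B)$.*
4. *(iv) If $a\succ b$ for all $a\notin B$ and $b\in B$, then $w(B)=W(q(B))$.*

**Proof.** The bounds on $F_a$ are immediate. The Lipschitz bound follows by coupling the other $N-1$ candidates.

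Only $N-h$ candidates are discarded. So a set containing $n$ candidates contains at least $(n-N+h)_+$ elites, with equality if the set ranks below its complement. This proves (iv) and the rest of (i).

For (ii), fix the other candidates and the tie-breaking variables. Moving the first candidate from $b$ to $a$ cannot worsen its rank. With probability $q_b^{N-1}$ all the others lie in $b$, and then the move raises its selection probability from $h/N$ to $1$. Hence $F_a-F_b\ge\frac{N-h}hq_b^{N-1}$.

For (iii), the first candidate ranks last unless another candidate lies in $B$. ∎

**Lemma 2.** *Let $\xi_k$ be martingale differences with $|\xi_k|\le1$, and let $v_k$ be predictable upper bounds on their conditional variances. Almost surely:*

*(a) $\sum_{k\le t}\xi_k=O(\sqrt t\ln t)$. For fixed $\sigma\in(0,1)$ and $p\ge0$, all partial sums of $k^{-p}\xi_k$ within $[t-t^\sigma,t]$ are $O(t^{\sigma/2-p}\ln t)$.*

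*(b) For fixed $\epsilon\in(0,1]$, $\;\sup_{j\le l}\sum_{k=j}^l\alpha_k(\xi_k-\epsilon v_k)<\infty$.*

**Proof.** Part (a) follows from Azuma's inequality, a union bound and Borel–Cantelli.

For (b), fix $j$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\alpha_k\le\alpha_j$, the process

$$\exp\Big(\frac\epsilon{\alpha_j}\sum_{k=j}^l\alpha_k(\xi_k-\epsilon v_k)\Big)$$

is a supermartingale in $l$. By Ville's inequality, the supremum of the sum over $l$ exceeds $u$ with probability at most $e^{-\epsilon u/\alpha_j}$. It is therefore finite for every $j$. By Borel–Cantelli, it is at most $1$ for all large $j$. ∎

**Lemma 3.** *Under Assumption 1, for any adapted states and critics, almost surely $\|x_t\|+\|y_t\|\le p/\tau_t+O(1)$, where $p$ depends only on $K,N$.*

**Proof.** Zero-sum logits have $Z\ge K$, so $\ln q_a+H(q)\le y_a$. The increment of $y_a$ is thus at least $-\alpha_tq_a(1+\tau_ty_a)$, which is nonnegative when $y_a\le-1/\tau_t$. Increments are bounded and $1/\tau_t$ is nondecreasing. Hence $y_a\ge-1/\tau_t-C$ for a deterministic $C$, and the zero sum gives $y_a\le(K-1)(1/\tau_t+C)$.

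By Lemma 1(i), there is a constant $c_0>0$ such that $w_a\ge\ell_t:=c_0\Lambda_t^{-KN}$ at all updates up to time $t$. At any such update with $x_a\le\ln\ell_t$, we have $\pi_a\le e^{x_a}/K\le w_a/2$. The increment of $x_a$ is then at least $\alpha_k(\hat w_a-w_a/2)$.

Since $\operatorname{Var}(\hat w_a)\le w_a$, Lemma 2(b) bounds the net decrease over every run of such updates by one finite random constant. Consider the last time that $x_a$ exceeded $\ln\ell_t$, or time $1$ if there is none. We obtain $x_a\ge\ln\ell_t-O(1)$ at time $t$. The zero sum gives the upper bound. ∎

## C Convergence Analysis of GreedyAC

### C.1 Assumptions

**Assumption 4.** $\beta_t=\beta_1t^{-\nu}$ with $\beta_1\in(0,1]$ and $\mu<\nu<1$. There are $L\in\mathbb N$ and $p_L>0$ such that, from every state, the policy that chooses action cells uniformly visits any given product cell within $L$ steps with probability at least $p_L$.

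The reachability condition does not involve the learned policies. It holds in every tabular communicating MDP.

### C.2 Main Theorem

**Theorem 2.** *Run GreedyAC under Assumptions 1 and 4. There is $\kappa_0>0$, depending only on $K,N,L,\mu,\nu$, such that the following hold almost surely when $\kappa\le\kappa_0$.*

*(a) For constants $c,C>0$ depending only on $K,N$, and all large $t$,*

$$\|V^*-V^{\pi_t}\|\le\frac{2\operatorname{osc}(Q^*)}{(1-\gamma)^2}+\frac{Ce^{-c/\tau_t}}{(1-\gamma)^3}.$$

*In the tabular case with $\tau_t\to0$, we have $Q_t\to Q^*$ and $V^{\pi_t}\to V^*$.*

*(b) Suppose the problem is tabular, $\tau_t\to0$, and each state has a unique optimal action. Then there are deterministic $c',C'>0$ such that, for all large $t$,*

$$c'e^{-m/\tau_t}\le\|V^*-V^{\pi_t}\|\le C'e^{-m/\tau_t}.$$

*If also the values $Q^*(s,\cdot)$ are distinct, then for $1\le j<K$ the $j$-th worst action $a_j$ in state $s$ satisfies*

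$$\pi_t(a_j|s)\sim\frac1h\binom Nm\big(j^m-(j-1)^m\big)e^{-m/\tau_t}.\tag{9}$$

**Proof of (a).** Put $M=1/(1-\gamma)$. Critic updates are convex combinations of numbers in $[0,M]$, so Assumption 2 holds.

*Coverage.* Divide time into blocks of length $L$. Let $\underline\pi$ be the smallest actor probability at the start of a block. Each actor logit moves by at most $L\alpha_1$ within the block, so all probabilities remain at least $e^{-2L\alpha_1}\underline\pi$. Given the past, the block visits a specified product cell with probability at least $p_L(e^{-2L\alpha_1}\underline\pi)^L$.

By Lemma 3, the reciprocal of this bound is moderate, uniformly over blocks before $t$. Let $d_t(s,a)$ be the fraction of the first $t$ transitions that start in $s\times a$. Lemma 2(a), applied to the block indicators, shows that $1/d_t(s,a)$ is moderate. Applying it again to the replay draws proves Assumption 3, for any fixed admissible $\sigma$.

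Since $\operatorname{osc}(Q_t)=0$, Theorem 1 now gives $g_t\le CMe^{-c/\tau_t}$ eventually.

*The critic.* On each product cell, let $\bar Q$ be the midpoint of the range of $Q^*$. Put $\epsilon_*=\operatorname{osc}(Q^*)/2$ and $D_t=Q_t-\bar Q$. Given everything before the replay draw, the mean increment of $D$ in cell $(s,a)$ is $\beta_td_t(U_t-D_{t-1})$, where

$$U_t(s,a)=\frac1{t\,d_t(s,a)}\sum_{\substack{i\le t\\(S_i,A_i)\in s\times a}}\Big(R_{i+1}+\gamma\,\mathbb E_{A\sim\pi_t(\cdot|S_{i+1})}Q_{t-1}(S_{i+1},A)\Big)-\bar Q(s,a).$$

The inner expectation differs from $V^*(S_{i+1})$ by at most $g_t+\|D_{t-1}\|+\epsilon_*+2M\beta_t$. The variables

$$\mathbf 1\{(S_i,A_i)\in s\times a\}\big(R_{i+1}+\gamma V^*(S_{i+1})-Q^*(S_i,A_i)\big)$$

are bounded martingale differences. By Lemma 2(a), their sum divided by $t\,d_t(s,a)$ is negligible. Hence

$$\|U_t\|\le\gamma\|D_{t-1}\|+\gamma g_t+(1+\gamma)\epsilon_*+\delta.$$

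Choose $\sigma'\in(\nu,\min\{2\nu,1\})$. On the window of length $t^{\sigma'}$ ending at $t$, we have $g_k\le\bar g:=2CMe^{-c/\tau_t}$. Subtract the critic's sampling noise and interpolate as in Step 0, now with time steps $\beta_k$. The noise and the reciprocal of the total duration are both negligible. With $d$ the replay frequency of a maximizing coordinate, the resulting path satisfies

$$\frac{\mathrm d}{\mathrm dr}\|D\|\le-d\,\big[(1-\gamma)\|D\|-\gamma\bar g-(1+\gamma)\epsilon_*\big]+\delta.$$

When $(1-\gamma)\|D\|>\bar g+(1+\gamma)\epsilon_*$, the right side is at most $-d(1-\gamma)\bar g/2$. Apply the barrier argument to $-\|D\|$, restore the noise, and add $\|\bar Q-Q^*\|\le\epsilon_*$. This gives

$$\|Q_t-Q^*\|\le\frac{2\bar g+2\epsilon_*}{1-\gamma}.$$

Finally, (1) gives $\|V^*-V^{\pi_t}\|\le(g_t+2\|Q_t-Q^*\|)/(1-\gamma)$. This proves (a) after enlarging $C$.

**Proof of (b).** Fix a state and return to the paths (3). Since $Q_t\to Q^*$, for large $t$ the action $\star$ is the optimal one and $B_2$ contains all the others. We apply Lemma 4 below twice.

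*The proposal.* On $[T/2,T]$, equation (8) gives $1-q_\star\le\eta$. By Lemma 1(iii) and the identity $F_\star-1=\sum_bq_b(F_\star-F_b)$,

$$\|F-\mathbf 1_\star\|\le\phi:=N^2\eta,$$

where $\mathbf 1_\star$ is the indicator vector of $\star$. Let $v$ be $y-\mathbf 1_\star/\tau$, shifted to have zero sum. For any set $J$, equation (3) gives

$$\dot v(J)=\sum_{a\in J,\,b\notin J}q_aq_b\big[F_a-F_b-\tau(y_a-y_b)\big]+\delta\le\sum_{a\in J,\,b\notin J}q_aq_b\big[2\phi-\tau(v_a-v_b)\big]+\delta.$$

So Lemma 4 applies with $\xi=2\phi/\tau$ and moderate $1/\zeta$. Since $\phi/\tau\to0$, we obtain, uniformly on $[3T/4,T]$,

$$q_b=(1+o(1))e^{-1/\tau}\qquad(b\ne\star).$$

*The elites.* For $b\ne\star$, Lemma 1 gives $W(q_b)\le w_b\le W(1-q_\star)$. Thus $w_be^{m/\tau}$ lies between two deterministic positive constants, and $w_\star\to1$. If the values $Q^*(s,\cdot)$ are distinct, the whole ranking is eventually fixed. Lemma 1(iv) then gives

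$$w_{a_j}=W\Big(\sum_{i\le j}q_{a_i}\Big)-W\Big(\sum_{i<j}q_{a_i}\Big),$$

which is asymptotic to the right side of (9).

*The actor.* Let $w^\circ$ be the value of $w$ at one time in $[3T/4,T]$. On this interval, $|\ln(w_a/w_a^\circ)|\le\phi'$ for all $a$. Here $\phi'$ is a deterministic constant in general, and $\phi'\to0$ when the values are distinct. We may take $\phi'\ge\tau$, so that $1/\phi'$ is moderate.

Let $v$ now be $x-\ln w^\circ$, shifted to have zero sum. If $v_a-v_b\ge4\phi'$ for all $a\in J$ and $b\notin J$, then

$$\dot v(J)=\sum_{a\in J,\,b\notin J}(w_a\pi_b-\pi_aw_b)+\delta\le-(1-e^{-2\phi'})\,\pi(J)\,w(J^c)+\delta.$$

Lemma 4 with $\xi=2\phi'$ yields $|\ln(\pi_a/w_a^\circ)|\le4K\phi'$ at time $T$. Restoring the negligible noise proves (9). In general it shows that $\pi_t(b|s)=\Theta(e^{-m/\tau_t})$ for each suboptimal $b$.

By (1), $\|V^*-V^{\pi_t}\|$ lies between $\max_s\sum_b\pi_t(b|s)(V^*(s)-Q^*(s,b))$ and $1/(1-\gamma)$ times that quantity. This proves (b). ∎

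### C.3 Supporting Lemma

**Lemma 4.** *Let $v(r)\in\mathbb R^K$ be a Lipschitz path with zero sum, starting at time $r_0$, and let $\xi,\zeta>0$. Suppose that, at almost every time, each nonempty proper set $J$ with $\min_Jv-\max_{J^c}v\ge2\xi$ satisfies $\dot v(J)\le-\zeta$. Then $\|v(r)\|\le(K-1)\xi$ for all $r\ge r_0+\|v(r_0)\|_1/\zeta$.*

**Proof.** Let

$$\Phi=\max_J\big[v(J)-\xi|J|(K-|J|)\big],$$

with the maximum over all subsets. Then $0\le\Phi\le\|v\|_1$. If $\Phi>0$, a maximizer $J$ is nonempty and proper. Comparing it with $J\setminus\{a\}$ for $a\in J$, and with $J\cup\{b\}$ for $b\notin J$, gives

$$v_a\ge\xi(K-2|J|+1),\qquad v_b\le\xi(K-2|J|-1).$$

Hence $\dot\Phi\le-\zeta$ at almost every time with $\Phi>0$. So $\Phi$ reaches zero by the stated time and stays there. Taking $J=\{a\}$ and its complement proves the bound. ∎

## D Failure under Faster Annealing

**Theorem 3.** *Consider one state and two action cells, with reward $1/2$ in cell 1 and reward $1$ in cell 2. Run GreedyAC from $Q_0=0$ with the stepsizes above. Let $\tau_t\ge0$ be any deterministic sequence with*

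$$\limsup_{t\to\infty}\tau_t\ln t<\frac m{1-\nu}.$$

*Then, with positive probability, $\pi_t(2)\to0$.*

**Proof.** We first study an auxiliary run in which CCEM always ranks cell 1 above cell 2. We then show that the true run agrees with it with positive probability.

*A growth criterion.* Let $v_k$ be a real sequence with bounded increments. Put $u_k=1/(1+e^{v_k})$ and fix $\chi\in(0,1-\mu)$. Suppose there are $C,\epsilon>0$ such that

$$v_l-v_j\ge-C+\epsilon\sum_{k=j}^{l-1}\alpha_ku_k(1-u_k)\tag{10}$$

whenever $j$ is large and $v_k\le\chi\ln k$ for $j\le k<l$. We claim that $u_t=O(t^{-\chi})$.

Applying (10) from the last visit above the curve $\chi\ln k$, or from a fixed large index, shows that $v$ is bounded below. So $u_k(1-u_k)\ge c\,k^{-\chi}$ below the curve, for some $c>0$. If $v$ stayed below the curve throughout $[t/2,t]$, then (10) would make $v_t$ at least of order $t^{1-\mu-\chi}$. This is a contradiction for large $t$. The last visit above the curve therefore lies in $[t/2,t]$, and (10) gives $v_t\ge\chi\ln t-O(1)$. This proves the claim.

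*The proposal.* Choose $\chi\in((1-\nu)/m,\,1-\mu)$ with $\chi\limsup\tau_t\ln t<1$. For $v=y_1-y_2$ and $u=q_2$, the increment of $v$ is

$$2\alpha_k\big[u(1-u)(F_1-F_2-\tau_kv)-(\hat w_2-w_2)\big].$$

The function $F_1-F_2$ is continuous in $u\in[0,1]$. It equals $1$ at $u=0$ and is positive elsewhere by Lemma 1(ii).

It follows that $F_1-F_2-\tau_kv$ is bounded below by a positive constant when $k$ is large and $v\le\chi\ln k$. For $v$ above a large fixed level, this holds by the choice of $\chi$. Below that level, it holds because $\tau_k\to0$.

Also $\operatorname{Var}(\hat w_2)\le w_1w_2\le N^2u(1-u)$. Lemma 2(b) thus gives (10). Almost surely, $q_t(2)=O(t^{-\chi})$ and $w_t(2)=W(q_t(2))=O(t^{-m\chi})$.

*The actor.* Choose $\chi'\in(1-\nu,\min\{m\chi,1-\mu\})$. The increment of $v=x_1-x_2$ is $2\alpha_k(\pi_2-\hat w_2)$. For large $k$, the inequality $v\le\chi'\ln k$ implies $\pi_2\ge4w_2$. By Lemma 2(b), sums of $\alpha_k(\hat w_2-2w_2)$ over intervals are bounded above. So (10) holds with $\chi'$. Almost surely,

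$$\pi_t(2)=O(t^{-\chi'})\qquad\text{and hence}\qquad\sum_t\beta_t\pi_t(2)<\infty.$$

*The critic.* Condition on the whole auxiliary actor sequence. It does not depend on the actions taken or on the replay indices. So, conditionally, the actions are independent and the replay indices are independent and uniform. Since $\sum_{t\ge k}\beta_t/t=O(\beta_k)$, we can choose $t_0\ge1$ with

$$M\sum_{k>t_0}\pi_k(2)\sum_{t\ge k}\frac{\beta_t}t<\frac{\beta_1}4,\qquad M=\frac1{1-\gamma}.$$

With positive probability, the first $t_0$ actions all lie in cell 1. Given this event, the left side above is the expectation of $M\sum_t\beta_t\mathbf 1\{\tilde A_t\in\text{cell }2\}$, and this sum bounds $\sup_tQ_t(2)$. By Markov's inequality, $\sup_tQ_t(2)<\beta_1/2$ with conditional probability at least $1/2$.

Meanwhile $Q_1(1)=\beta_1/2$, and every later target for cell 1 is at least $1/2$. Hence $Q_t(1)\ge\beta_1/2>Q_t(2)$ for all $t\ge1$. On this event, induction shows that the true and auxiliary runs coincide when driven by the same random variables. ∎

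## E Sample Sizes for General Policies

This appendix returns to the setting of the original theorem and uses no partition.

**Proposition 4.** *Let $A,A_1,\dots,A_N$ be i.i.d. from any proposal, and suppose $Q(A)$ has no atoms. Let $f^\rho$ be a $(1-\rho)$-quantile of $Q(A)$, and let $1\le h<N$ with $|h-\rho N|\le1$. For every square-integrable vector function $\psi$,*

$$\Big\|\mathbb E\,\frac1N\sum_{i\text{ elite}}\psi(A_i)-\mathbb E\big[\mathbf 1\{Q(A)\ge f^\rho\}\psi(A)\big]\Big\|_2\le\sqrt2\,N^{-1/4}\big(\mathbb E\|\psi(A)\|_2^2\big)^{1/2}.$$

**Proof.** Transform the values $Q(A_i)$ by their distribution function into independent uniform variables $U_i$. The first candidate is an elite exactly when $U_1>X$, where $X$ is the $h$-th largest of $U_2,\dots,U_N$. The variable $X$ has law $\mathrm{Beta}(N-h,h)$, with mean $1-h/N$ and variance at most $1/(4N)$.

The indicators of $U_1>X$ and $U_1\ge1-\rho$ therefore differ with probability

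$$\mathbb E|X-(1-\rho)|\le\frac1{2\sqrt N}+\frac1N\le\frac2{\sqrt N}.$$

Exchangeability and Cauchy–Schwarz finish the proof. ∎

Take $\psi$ to be the score of the actor. Averaged over states, the difference above is the bias term $\ell_t^\theta$ of Neumann et al., and showing that this term vanishes is their only use of geometric sample growth. If action-values have no atoms and the score has a uniformly bounded second moment, it vanishes for every schedule $N_t\to\infty$.
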